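# Two-Sample, Independence and Instance-Optimal Identity Testing with the Fewest Memory States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution testing by a time-invariant, randomized finite-state machine that reads an unlimited i.i.d. stream. We ask how many states the machine needs when the null distribution is itself unknown. Testing whether two distributions on $n$ symbols are equal or $\varepsilon$-far takes $\Theta(n+\sqrt n/\varepsilon)$ states, and testing independence on an $n\times m$ alphabet takes $\Theta(nm+\sqrt{nm}/\varepsilon)$ states. Hence not knowing the null distribution, which costs a polynomial factor in samples, costs only a constant factor in states. We also characterize the number of states needed to test identity to each individual distribution, at every confidence level. The testers never store their test statistic: it appears only in the exponent of the probability of a rare transition.

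## I. Introduction

Statistical inference with finite memory goes back to Robbins [3]. A machine with $S$ states reads samples one at a time, updates its state by a fixed rule, and announces the decision attached to its current state. Samples are unlimited, so memory is the only resource. Hellman and Cover [4] solved this problem for two simple hypotheses, and Leighton and Rivest [5] solved it for estimating the bias of a coin. Much less is known for composite hypotheses over large alphabets (see the survey [6]).

### A. Distribution testing with finite memory

Three problems are basic in distribution testing. *Identity* testing compares an unknown distribution with a known one. *Closeness*, or two-sample, testing compares two unknown distributions. *Independence* testing compares a joint distribution with the product of its marginals.

In terms of samples, the last two are harder than the first. At constant accuracy, testing uniformity on $n$ symbols takes $\Theta(\sqrt n)$ samples [9], and no identity problem takes more [12]. Closeness takes $\Theta(n^{2/3})$ samples [10], and independence suffers a similar penalty [11]. The penalty comes from heavy symbols whose locations are unknown.

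Such symbols also trouble a finite-state machine. Measuring the mass of one heavy symbol accurately enough takes about $1/\varepsilon$ states, and the machine is wired before it sees which symbols are heavy. Providing for every symbol separately would take about $n/\varepsilon$ states.

### B. Previous related work on testing with few states

The closest work is that of Berg, Ordentlich and Shayevitz [7]. They prove that uniformity testing takes between $\Omega(n+1/\varepsilon)$ and $O(n\log n/\varepsilon)$ states, with a deterministic machine for the upper bound. Goldreich's reduction [15] extends this upper bound to identity testing by randomized machines. We know of no published tight state bound for closeness or independence, nor of one that adapts to the reference distribution in identity testing.

The same authors [8] show that estimating mutual information needs $\Omega(nm/(\log^3 n\log^3 m))$ states, under side conditions on $n$ and $m$. The works [13], [14] trade samples against *bits* of memory for uniformity and closeness. A constant factor in bits is a polynomial factor in states, so those results do not determine the quantities studied here.

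Our construction comes from decentralized learning. In the dynamics of Marden, Young and Pao [2], a discontent player with utility $u_j$ becomes content with probability $\zeta^{1-u_j}$, for a small $\zeta$. All players do so together with probability proportional to $\zeta^{-\sum_j u_j}$. The chain therefore responds to a sum that nobody stores. Magesh and Veeravalli [1] use this mechanism for multi-player bandits whose utilities must be read from noisy samples, and they fold the sampling step into the transition probabilities of the chain. We replace the players by local comparisons, the utilities by pieces of evidence, and the coin tosses by the samples themselves. Deciding by a race between two long runs is already present in [4], [7].

### C. Our Contributions

We determine the state complexity of closeness and independence testing up to universal constants (Theorem 1). The bounds match unless the error probability is nearly exponentially small in the alphabet size, where a polylogarithmic gap remains. The main step is a fixed family of $O(n)$ sets that exposes any difference between two distributions as *relative* differences, wherever the heavy symbols lie.

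We also give an instance-by-instance characterization for identity testing (Theorem 2). It involves the $2/3$-norm that governs sample complexity in the work of Valiant and Valiant [12]. Its lower bound rests on a general inequality: a machine has a budget of $2S$ to divide among the symbols, and each share limits the curvature of its log-odds.

## II. System Model

A machine over a finite alphabet has a set $V$ of $S$ states, an initial state, a set $R\subseteq V$ of rejecting states, and a stochastic matrix $Q_a$ for each symbol $a$. On reading $a$ in state $u$, it moves to $v$ with probability $Q_a(u,v)$. As in [6], randomized transitions are allowed. In particular, passing each sample through a fixed random channel costs no states.

Let $Z_t$ be the state after $t$ samples drawn i.i.d. from $p$. The rejection rate is
$$\rho(p)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(Z_t\in R).$$
The machine is a *$\delta$-tester* if $\rho\le\delta$ under every null and $\rho\ge1-\delta$ under every alternative. Throughout, $0<\delta\le1/3$ and $L=\ln(1/\delta)>1$. Write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. We consider the following problems.

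| Problem | Input law | Null | Alternative | Fewest states |
|---|---|---|---|---|
| Closeness | $p\otimes q$ on $[n]^2$ | $p=q$ | $\mathrm{TV}(p,q)>\varepsilon$ | $S_{\rm cl}$ |
| Independence | $p$ on $[n]\times[m]$ | $p=p_X\otimes p_Y$ | $\mathrm{TV}(p,p_X\otimes p_Y)>\varepsilon$ | $S_{\rm ind}$ |
| Identity to a known $q$ | $p$ on $[n]$ | $p=q$ | $\mathrm{TV}(p,q)>\varepsilon$ | $S_{\rm id}(q)$ |

For a vector $x$ and a set $B$, let $x(B)=\sum_{a\in B}x_a$ and $\|x\|_{2/3}=(\sum_a|x_a|^{2/3})^{3/2}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants.

For identity testing, order the symbols so that $q_1\ge q_2\ge\cdots$, and define
$$\mu=1-q_1,\qquad k(\eta)=\min\Big\{k\ge1:\sum_{a>k}q_a\le\eta\Big\},\qquad \Phi(\eta)=\Big(\sum_{a=2}^{k(\eta)}q_a^{2/3}\Big)^{3/2}.$$

## III. Algorithm

A *probe* applies a yes/no test, possibly randomized, to a fresh sample. If the answer is yes, it applies a second such test to the next sample. It succeeds if both answers are yes. A probe occupies two states.

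A *certificate with margin $\eta$* consists of $N$ pairs of probes and weights $c_1,\dots,c_N>0$. The success probabilities $\alpha_i,\beta_i$ of the $i$-th pair must be positive for every input law, and must satisfy
$$\alpha_i=\beta_i\ \text{ for all } i\text{ under every null},\qquad \sum_i c_i\Big|\ln\frac{\alpha_i}{\beta_i}\Big|\ge\eta\ \text{ under every alternative}.$$

All three testers run Algorithm 1. They differ only in the certificate, which is chosen offline.

---
**Algorithm 1: Race between two rare events**

**Initialization:** Set $W=\sum_i c_i^{2/3}$ and $d_i=\big\lceil\frac3\eta\big(Lc_i+\sqrt{LW}\,c_i^{2/3}\big)\big\rceil$.

**Hub:** Start a rejecting trial with probability $\delta/(1+\delta)$. Otherwise start an accepting trial.

**Rejecting trial:** For $i=1,\dots,N$, choose one probe of pair $i$ by a fair coin and run it $2d_i$ times.

**Accepting trial:** For $i=1,\dots,N$, run each probe of pair $i$ exactly $d_i$ times.

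**Outcome:** As soon as a probe fails, return to the hub. If a trial ends with no failure, enter an absorbing state carrying that trial's decision.

---

The machine remembers only its position within a trial. A trial is completed only when all pairs pass together, just as the dynamics in [1], [2] settle only when all players are content. The evidence from different pairs therefore adds up in the logarithm of the completion probability.

## IV. Main Result

**Theorem 1.** *For $n,m\ge2$ and $0<\varepsilon\le10^{-3}$,*
$$n+\frac{\sqrt{nL}+L}{\varepsilon}\ \lesssim\ S_{\rm cl}\ \lesssim\ n+\frac{\sqrt{nL}+L\ln^5n}{\varepsilon},$$
$$nm+\frac{\sqrt{nmL}+L}{\varepsilon}\ \lesssim\ S_{\rm ind}\ \lesssim\ nm+\frac{\sqrt{nmL}+L\ln^5n\,\ln^5m}{\varepsilon}.$$
*In particular, for fixed $\delta$, $S_{\rm cl}=\Theta(n+\sqrt n/\varepsilon)$ and $S_{\rm ind}=\Theta(nm+\sqrt{nm}/\varepsilon)$.*

**Theorem 2.** *For every $q$ and every $0<\varepsilon\le\mu/8$,*
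$$k(60\varepsilon)+\frac{\sqrt L\,\Phi(60\varepsilon)+L\mu}{\varepsilon}\ \lesssim\ S_{\rm id}(q)\ \lesssim\ k(\varepsilon/8)+\frac{\sqrt L\,\Phi(\varepsilon/8)+L\mu}{\varepsilon}.$$

*Proof of Theorems 1 and 2.* By Lemma 1 below, a certificate with margin $\eta$ gives a $\delta$-tester with
$$O\Big(N+\frac{L\|c\|_1+\sqrt L\,\|c\|_{2/3}}{\eta}\Big)\tag{1}$$
states. We construct three certificates and then prove the lower bounds. We use the elementary inequality
$$|\ln(\alpha/\beta)|\ge\frac{2|\alpha-\beta|}{\alpha+\beta}\qquad(\alpha,\beta>0).\tag{2}$$

1) *Closeness.* Replace each coordinate of each sample, independently with probability $1/2$, by a uniform symbol. The resulting laws $\tilde p,\tilde q$ are positive, and $\|\tilde p-\tilde q\|_1=\mathrm{TV}(p,q)$.

Take the sets $B_i$ and weights $c_i$ of Lemma 2, and use probes with $\alpha_i=\tilde p(B_i)$ and $\beta_i=\tilde q(B_i)$. These agree under the null. Apply (2) and Lemma 2 with $x=\tilde p-\tilde q$ and $r=(\tilde p+\tilde q)/2$. This gives margin $\varepsilon$, and (1) gives the stated bound.

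2) *Independence.* Apply the same replacement to both coordinates, and call the resulting law $\tilde p$. The signed measure $p-p_X\otimes p_Y$ has zero marginals, so replacing either coordinate annihilates it. Hence
$$x:=\tilde p-\tilde p_X\otimes\tilde p_Y=\tfrac14\,(p-p_X\otimes p_Y).$$
For each rectangle $B\times B'$ of Lemma 3, let $\alpha=\tilde p(B\times B')$ and $\beta=\tilde p_X(B)\,\tilde p_Y(B')$. The second probe checks $X\in B$ on one sample and $Y\in B'$ on the next. Under the null, $\alpha=\beta$. By (2) and Lemma 3 with $r=(\tilde p+\tilde p_X\otimes\tilde p_Y)/2$, the margin is $\varepsilon/2$. Now apply (1).

3) *Identity.* Replace each sample with probability $1/2$ by a draw from $q$, which gives $\tilde p=(p+q)/2$. Let $k=k(\varepsilon/8)$. Use
$$(\alpha_1,\beta_1,c_1)=(1-\tilde p_1,\ \mu,\ \mu),\qquad(\alpha_a,\beta_a,c_a)=(\tilde p_a,\ q_a,\ q_a)\quad(2\le a\le k).$$
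The $\beta$-probes are internal coin tosses. Under an alternative, $\sum_a(q_a-\tilde p_a)_+>\varepsilon/2$, and the symbols $a>k$ contribute at most $\varepsilon/8$ to this sum.

If $q_1-\tilde p_1\ge\varepsilon/8$, the first pair contributes at least $\mu\ln(1+\varepsilon/(8\mu))\ge\varepsilon/16$ to the margin. Otherwise,
$$\sum_{a=2}^k q_a|\ln(\tilde p_a/q_a)|\ge\sum_{a=2}^k(q_a-\tilde p_a)_+\ge\varepsilon/4.$$
So the margin is $\varepsilon/16$. Since $\|c\|_1\le2\mu$ and $\|c\|_{2/3}\lesssim\mu+\Phi(\varepsilon/8)$, the upper bound follows from (1).

4) *Lower bounds.* The lower bound in Theorem 2 is Lemma 5. For the uniform law on $n\ge2$ symbols and $\varepsilon\le1/240$, we have $\mu\ge1/2$ and $k(60\varepsilon)-1\ge n/2$. The lemma then gives
$$S_{\rm id}(\text{uniform})\gtrsim n+(\sqrt{nL}+L)/\varepsilon.\tag{3}$$
A closeness tester whose second input is generated internally from the uniform law tests uniformity. This proves the lower bound on $S_{\rm cl}$.

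For independence, pair up the rows and pair up the columns, ignoring a leftover row or column. This forms $\nu=\lfloor n/2\rfloor\lfloor m/2\rfloor\ge nm/9$ blocks of size $2\times2$. Given a sample $a$ from a law $w$ on $[\nu+1]$, proceed as follows.

- With probability $1/2$, keep $a$ and give it the sign $+$. Otherwise redraw $a$ uniformly and give it the sign $-$.
- If $a\le\nu$, output a uniform cell of the diagonal ($+$) or antidiagonal ($-$) of block $a$.
- If $a=\nu+1$, output a uniform cell among all $4\nu$ cells.

Let $p$ be the output law. If $w$ is uniform, then $p$ is uniform on a rectangle, so it is a product. For any $w$, paired rows have equal marginals, and so do paired columns. Thus $p_X\otimes p_Y$ gives equal mass to the two diagonals of each block. Under $p$, these masses in block $a$ differ by $\frac12|w_a-\frac1{\nu+1}|$. Therefore
$$\|p-p_X\otimes p_Y\|_1\ge\frac12\sum_{a\le\nu}\Big|w_a-\frac1{\nu+1}\Big|\ge\frac14\sum_{a\le\nu+1}\Big|w_a-\frac1{\nu+1}\Big|.$$
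An independence tester thus tests uniformity on $\nu+1$ symbols at distance $4\varepsilon\le1/240$, and (3) applies. ∎

**Remark 1.** The bounds for closeness match whenever $L=O(n/\ln^{10}n)$. Those for independence match whenever $L=O(nm/(\ln n\ln m)^{10})$. In Theorem 2, the two sides truncate the tail of $q$ at different constant multiples of $\varepsilon$, as the sample bounds of [12] do.

**Remark 2.** Fix $\delta$, and let $c_0$ be a small constant. For $q_a\propto1/a$ on $[n]$ and $\varepsilon\le c_0/\ln n$, Theorem 2 gives $\Theta(n+\sqrt n/(\varepsilon\ln n))$. For $q_a\propto a^{-3/2}$ and $\varepsilon\le c_0/\sqrt n$, it gives $\Theta(n+\ln^{3/2}n/\varepsilon)$. For the uniform law studied in [7], it shows that (3) is tight for randomized machines at every $\delta$.

**Remark 3.** Suppose a machine estimates mutual information within $\eta\le10^{-6}$ nats, with asymptotic error probability at most $1/3$. By Pinsker's inequality, rejecting when the estimate exceeds $\eta$ tests independence at distance $\sqrt\eta$. The machine therefore has $\Omega(nm+\sqrt{nm/\eta})$ states. At such accuracies, this removes the logarithmic losses and the side conditions from the lower bound of [8].

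The next three sections supply the lemmas used above.

## V. The Race

**Lemma 1.** *Given a certificate with margin $\eta$, Algorithm 1 is a $\delta$-tester, and its number of states is bounded by (1).*

*Proof.* Pair $i$ needs $4d_i$ probes for the two branches of the rejecting trial and $2d_i$ probes for the accepting trial. Each coin is tossed as part of the preceding transition. With the hub and the two absorbing states, there are at most $3+12\sum_id_i$ states, which gives (1).

The rejecting and accepting trials are completed with probabilities
$$\prod_i\frac{\alpha_i^{2d_i}+\beta_i^{2d_i}}2\qquad\text{and}\qquad\prod_i(\alpha_i\beta_i)^{d_i},$$
respectively. Both are positive, and successive rounds from the hub are i.i.d. The machine is therefore absorbed almost surely. With $y_i=|\ln(\alpha_i/\beta_i)|$,
$$\frac{\rho}{1-\rho}=\delta\prod_i\cosh(d_iy_i).\tag{4}$$
Under the null the product equals $1$, so $\rho\le\delta$.

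For $t\in[0,1]$, Jensen's inequality and the bound $\mathrm{KL}\le\chi^2$ give
$$\ln\cosh y\ \ge\ ty-\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+t}2)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\ \ge\ ty-t^2.$$
Take $t_i=3Lc_i/(\eta d_i)$. By the choice of $d_i$, we have $t_i\le1$ and $t_i^2\le Lc_i^{2/3}/W$. Hence $\sum_it_i^2\le L$. Under an alternative,
$$\sum_i\ln\cosh(d_iy_i)\ge\frac{3L}\eta\sum_ic_iy_i-L\ge2L.$$
By (4), the odds of rejection are at least $1/\delta$, so $\rho\ge1-\delta$. ∎

## VI. A Sketch for Unknown Distributions

If a positive reference distribution $r$ is known, singletons with weights $c_a=r_a$ satisfy $\sum_ac_a|x_a|/r_a=\|x\|_1$. These weights have $2/3$-norm at most $\sqrt n$. The next lemma achieves the same order with one family that serves every $r$.

**Lemma 2.** *For every $n\ge2$ there are nonempty sets $B_1,\dots,B_N\subseteq[n]$ and weights $c_i>0$ with*
$$N\lesssim n,\qquad\|c\|_{2/3}\lesssim\sqrt n,\qquad\|c\|_1\lesssim\ln^5n,$$
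*such that, for all $x\in\mathbb R^n$ and all $r\in(0,\infty)^n$,*
$$\sum_ic_i\frac{|x(B_i)|}{r(B_i)}\ge\frac{\|x\|_1}{\|r\|_1}.\tag{5}$$

The sets are hash buckets at all dyadic resolutions. Coarse resolutions have few buckets, so they can be made increasingly accurate at little cost. The proof is given in Appendix A.

A probe for a product of marginals can check membership in a rectangle without storing a symbol. For independence we therefore need a family of rectangles. Inequality (5) provides one because it tensorizes.

**Lemma 3.** *On $[n]\times[m]$, inequality (5) holds for a family of $O(nm)$ rectangles whose weights satisfy $\|c\|_{2/3}\lesssim\sqrt{nm}$ and $\|c\|_1\lesssim\ln^5n\,\ln^5m$.*

*Proof.* Let $(B_i,c_i)$ and $(B'_j,c'_j)$ be the families of Lemma 2 for $[n]$ and $[m]$. Give $B_i\times B'_j$ the weight $c_ic'_j$. The family sizes and both norms multiply.

Apply (5) on $[m]$ for each fixed $i$. Then apply it on $[n]$ for each fixed column $b$, with the row sums of $r$ as the reference vector. This gives
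$$\sum_{i,j}c_ic'_j\frac{|x(B_i\times B_j')|}{r(B_i\times B_j')}\ \ge\ \sum_{b\in[m]}\sum_ic_i\frac{|x(B_i\times\{b\})|}{r(B_i\times[m])}\ \ge\ \sum_{b\in[m]}\frac{\|x(\cdot,b)\|_1}{\|r\|_1}=\frac{\|x\|_1}{\|r\|_1}.\qquad∎$$

## VII. Lower Bound

As observed in [7], the standard random perturbation of the null is easy for a finite-state machine to detect. We instead choose the alternative after seeing the machine.

### A. A Curvature Budget

Suppose that $P=\sum_ap_aQ_a$ is irreducible and $\emptyset\ne R\ne V$. Then $\rho(p)$ is the stationary mass of $R$. Define the log-odds
$$f(p)=\ln\frac{\rho(p)}{1-\rho(p)}.$$
Call a vector $z$ *admissible* if it is supported on $\operatorname{supp}p$ and $\sum_ap_az_a=0$. Let $p^t_a=p_a(1+tz_a)$. Write $f'(z)$ and $f''(z)$ for the first two derivatives of $t\mapsto f(p^t)$ at $0$.

**Lemma 4.** *There are numbers $\ell_a\ge0$, depending on $p$, with $\sum_a\ell_a\le2S$ and the following properties.*

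*(a) For every admissible $z$, $|f'(z)|\le\sum_a\ell_a|z_a|$.*

*(b) Every $A\subseteq\operatorname{supp}p$ with $|A|\ge4$ supports an admissible $z$ with $\|z\|_2=1$ and*
$$f''(z)\le32\,\big(\ell(A)/|A|\big)^2.$$

The proof is given in Appendix B. One budget serves all sets $A$ at once. This lets us combine symbols of very different masses without a logarithmic loss.

### B. Finding a Hard Alternative

**Lemma 5.** *For $0<\varepsilon\le\mu/8$, every $\delta$-tester for identity to $q$ satisfies*
$$S\gtrsim k(60\varepsilon)+\big(\sqrt L\,\Phi(60\varepsilon)+L\mu\big)/\varepsilon.$$

For the term involving $\Phi$, we minimize the log-odds minus a weighted quadratic over a box around $q$. If many coordinates of the minimizer were interior, the second-order condition would exceed the budget of Lemma 4. The minimizer is therefore far from $q$, while its log-odds cannot be much larger than those of $q$. The details are in Appendix C.

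## VIII. Conclusion

We found the number of states needed for two-sample and independence testing, and for identity testing against each given distribution. The testers accumulate evidence in the probability of a rare transition, a mechanism taken from decentralized learning. Measured in states, an unknown null is no harder than the hardest known one, except possibly at extremely high confidence.

Three questions remain. We do not know whether some logarithmic factor in Theorem 1 is necessary when $\delta$ is nearly exponentially small. Our testers randomize, and we have not matched their size with deterministic machines. Finally, they may read exponentially many samples before deciding. The model permits this, but the cost in states of a faster decision is left open.

## Appendix A. Sketch: Proof of Lemma 2

Pad $x$ and $r$ with zeros so that $n$ is a power of two. At the end, intersect all sets with the original alphabet and delete the empty ones. Assume $x\ne0$ and $\|r\|_1=1$.

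*Construction.* For each scale $j=1,\dots,1+\log_2n$, set
$$s=s_j=n2^{1-j},\qquad\gamma=\frac1{100j^2},\qquad D=300j^3,\qquad M=3000j^2s.$$
For maps $h_1,\dots,h_D:[n]\to[M]$ and a set $X$, define the number of collisions
$$\operatorname{coll}(X)=\sum_{l=1}^D\big(|X|-|h_l(X)|\big).$$
We claim that the maps can be chosen so that
$$\operatorname{coll}(X)\le\gamma Ds\qquad\text{whenever }|X|\le2s.\tag{6}$$

Since $\operatorname{coll}$ is monotone under inclusion, it suffices to treat sets of size $\min(2s,n)$. There are at most $e^{2sj}$ such sets. Choose the maps uniformly at random, and reveal their at most $2sD$ values on $X$ one at a time. Each value repeats an earlier value of the same map with conditional probability at most $2s/M$. With $g=\gamma Ds=3js$,
$$\Pr(\operatorname{coll}(X)\ge g)\le\binom{2sD}{g}\Big(\frac{2s}M\Big)^g\le\Big(\frac{4es}{\gamma M}\Big)^g=\Big(\frac{4e}{30}\Big)^g\le e^{-3js}.$$
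A union bound proves (6).

Include all $DM$ buckets $h_l^{-1}(b)$ of scale $j$ in the family, each with weight $32j^2/(Ds)$. Scale $j$ has $O(n2^{-j}j^5)$ buckets, of total weight $O(j^4)$. Hence $N\lesssim n$ and $\|c\|_1\lesssim\ln^5n$. Moreover,
$$\sum_ic_i^{2/3}\lesssim\sum_j(n2^{-j}j^5)^{1/3}(j^4)^{2/3}\lesssim n^{1/3}.$$

*Choice of scale.* Let $x_1^*\ge\dots\ge x_n^*$ be the sorted absolute values of $x$. Grouping the ranks dyadically gives $\|x\|_1\le\sum_js_jx^*_{s_j}$. Since $\sum_jj^{-2}<2$, some scale $j$ satisfies
$$s\,x_s^*\ge\frac{\|x\|_1}{2j^2}.\tag{7}$$
Fix this scale. Split $[n]$ into blocks $T_0,T_1,\dots$ of size $s$, in decreasing order of $|x_a|$. We make three counts. The second follows the expander argument of [16].

1. At most $2\operatorname{coll}(T_0)\le Ds/50$ of the pairs $(a,l)\in T_0\times[D]$ share their bucket with another element of $T_0$. So at least $49Ds/50$ buckets contain exactly one element of $T_0$.

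2. For $i\ge1$, at most $\operatorname{coll}(T_0\cup T_i)\le\gamma Ds$ pairs $(b,l)\in T_i\times[D]$ have $h_l(b)\in h_l(T_0)$. Also, $s\max_{b\in T_i}|x_b|\le\sum_{b\in T_{i-1}}|x_b|$. Summing over the buckets $B$ that meet $T_0$, and using (7),
$$\sum_B\ \sum_{b\in B\setminus T_0}|x_b|\le\gamma D\|x\|_1\le\frac{Ds\,x_s^*}{50}.$$
The inner sum therefore exceeds $x_s^*/2$ for at most $Ds/25$ buckets.

3. Each map has at most $s/4$ buckets with $r(B)>4/s$. There are thus at most $Ds/4$ such buckets in all.

Consequently, at least $Ds/2$ buckets satisfy both $|x(B)|\ge x_s^*/2$ and $r(B)\le4/s$. None of them is deleted, because $x(B)\neq0$. By (7), each has $|x(B)|/r(B)\ge\|x\|_1/(16j^2)$. Their total contribution to the left side of (5) is at least
$$\frac{Ds}2\cdot\frac{32j^2}{Ds}\cdot\frac{\|x\|_1}{16j^2}=\|x\|_1.\qquad∎$$

## Appendix B. Curvature Budget: Proof of Lemma 4

### A. The budget

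Let $\pi$ be the stationary law of $P$, and let $\langle g,h\rangle=\sum_v\pi(v)g(v)h(v)$. Let $H$ be the space of functions with mean zero under $\pi$. The adjoint $P^*$ is the transition matrix of the time-reversed chain. Both $\Lambda=I-P$ and $\Lambda^*=I-P^*$ map $H$ into itself.

An *edge* is a triple $e=(u_e,a_e,v_e)$, and its flow is $J_e=\pi(u_e)\,p_{a_e}Q_{a_e}(u_e,v_e)$. Let $b_e\in H$ be the function with $\langle b_e,h\rangle=h(v_e)-h(u_e)$ for all $h$. Stationarity gives
$$\sum_eJ_e\langle b_e,h\rangle^2=\langle h,(\Lambda+\Lambda^*)h\rangle.\tag{8}$$
By irreducibility, this is positive for nonzero $h\in H$. So $\Lambda$ and $\Lambda^*$ are invertible on $H$. Define
$$\varphi_e=(\Lambda^*)^{-1}b_e,\qquad K_e=\langle b_e,\varphi_e\rangle,\qquad\ell_a=\sum_{e:\,a_e=a}J_eK_e.$$

If $u_e=v_e$, then $\varphi_e=0$. Otherwise $\varphi_e-P^*\varphi_e=b_e$ is positive at $v_e$, negative at $u_e$, and zero elsewhere. At a maximizer of $\varphi_e$ other than $v_e$, all $P^*$-successors are then maximizers too. By irreducibility, $v_e$ is a maximizer. In the same way, $u_e$ is a minimizer. Hence
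$$\max\varphi_e-\min\varphi_e=K_e\ge0.\tag{9}$$

By (8), with traces taken on $H$,
$$\sum_eJ_eK_e=\operatorname{tr}\big((\Lambda+\Lambda^*)(\Lambda^*)^{-1}\big)=S-1+\operatorname{tr}\big(\Lambda(\Lambda^*)^{-1}\big).$$
Suppose $\Lambda h=\lambda\Lambda^*h$ for a nonzero complex mean-zero $h$. In the Hermitian extension of the inner product, $\langle\Lambda h,h\rangle=\lambda\overline{\langle\Lambda h,h\rangle}$. The number $\langle\Lambda h,h\rangle$ has positive real part, so $|\lambda|=1$. The last trace is therefore at most $S-1$, and $\sum_a\ell_a\le2S$. This bound is a form of Tetali's extension of Foster's theorem to non-reversible chains [17].

### B. The first two derivatives

Write $\rho=\pi(R)$ and $g=\Lambda^{-1}(\mathbf 1_R-\rho)$. Then
$$\langle b_e,g\rangle=\langle\varphi_e,\mathbf 1_R-\rho\rangle=\rho(1-\rho)\big(\mathbb E_\pi[\varphi_e\mid R]-\mathbb E_\pi[\varphi_e\mid R^c]\big).$$
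By (9), the numbers $\Gamma_e=J_e\langle b_e,g\rangle/(\rho(1-\rho))$ satisfy $|\Gamma_e|\le J_eK_e$.

Fix an admissible $z$. The stationary law $\pi^t$ under $p^t$ is smooth near $t=0$. Write $\pi^t(v)/\pi(v)=1+ty(v)+O(t^2)$, where $y\in H$. Stationarity of $\pi^t$, together with $\sum_ap_az_a=0$, gives for every $h$
$$\sum_v\pi^t(v)(\Lambda h)(v)=t\sum_eJ_ez_{a_e}\frac{\pi^t(u_e)}{\pi(u_e)}\langle b_e,h\rangle.\tag{10}$$
Comparing first-order terms yields
$$y=\sum_eJ_ez_{a_e}\varphi_e.\tag{11}$$
Taking $h=g$ in (10) yields
$$\frac{\rho(p^t)-\rho}{\rho(1-\rho)}=t\sum_e\Gamma_ez_{a_e}+t^2\sum_e\Gamma_ez_{a_e}\,y(u_e)+O(t^3).$$
Thus $f'(z)=\sum_e\Gamma_ez_{a_e}$, which proves (a). Moreover,
$$f''(z)=2\sum_e\Gamma_ez_{a_e}\,y(u_e)\qquad\text{whenever }f'(z)=0.\tag{12}$$

### C. Proof of part (b)

From now on $z$ is supported on $A$, and all sums over edges are restricted to $a_e\in A$. If $\ell(A)=0$, every such $\Gamma_e$ vanishes, and any admissible unit vector works. So assume $\ell(A)>0$.

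Give each state $v$ the weight
$$\omega(v)=\sum_eJ_eK_e\big(\mathbf 1\{u_e=v\}+\mathbf 1\{v_e=v\}\big).$$
The total weight is $2\ell(A)$. Let $j=\lfloor|A|/2\rfloor-1\ge1$. Let $B$ be the set of states obtained in $j$ independent draws with probabilities proportional to $\omega$.

Run the reversed chain $X^*$ from a state $w$, independently of $B$. Let $\sigma_C$ denote its first time $t\ge0$ in a set $C$. Define $\xi(w)\in\mathbb R^A$ by
$$\xi_a(w)=\sum_{e:\,a_e=a}J_e\big(\varphi_e(w)-\mathbb E_w\varphi_e(X^*_{\sigma_B})\big),$$
where the expectation is over the chain only. The process $\varphi_e(X^*_t)$ is a martingale until the chain reaches $\{u_e,v_e\}$. By optional stopping and (9), the difference in parentheses is at most $K_e\Pr_w(\sigma_{\{u_e,v_e\}}<\sigma_B)$ in absolute value. Hence
$$\|\xi(w)\|_1\le\sum_v\omega(v)\Pr\nolimits_w(\sigma_{\{v\}}<\sigma_B).$$

The right side is the expected weight of the states visited strictly before $B$. To average it over $B$, fix a trajectory. Lay the states along $[0,2\ell(A)]$ as intervals of lengths $\omega(v)$, in order of first visit. The draws correspond to $j$ uniform points of this segment. The weight visited before $B$ is at most the position of the leftmost point, whose mean is $2\ell(A)/(j+1)$. We can therefore fix a set $B$ for which
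$$\sum_eJ_eK_e\|\xi(u_e)\|_1\le\frac{2\ell(A)^2}{j+1}.\tag{13}$$

Let $U$ be the space of admissible $z\in\mathbb R^A$ for which $f'(z)=0$ and $y$ vanishes on $B$. These conditions are linear, so $\dim U\ge|A|-j-2\ge1$. For $z\in U$, equation (11) gives
$$y(w)=y(w)-\mathbb E_w\,y(X^*_{\sigma_B})=\xi(w)\cdot z.$$
Let $\Pi$ be the Euclidean projection onto $U$, and let $z^1,z^2,\dots$ be an orthonormal basis of $U$. Every coordinate of $\Pi\xi$ is at most $\|\xi\|_2\le\|\xi\|_1$ in absolute value. By (12) and (13),
$$\sum_if''(z^i)=2\sum_e\Gamma_e\,\big(\Pi\xi(u_e)\big)_{a_e}\le\frac{4\ell(A)^2}{j+1}.$$
Finally, $(j+1)(|A|-j-2)\ge|A|^2/8$ for $|A|\ge4$. So some basis vector satisfies $f''(z^i)\le32\,\ell(A)^2/|A|^2$. ∎

## Appendix C. Lower Bound: Proof of Lemma 5

Let $\mathcal P$ be the compact convex set of distributions with $q/2\le p\le3q/2$.

### A. Reduction to an irreducible machine

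There is a set $T$ of symbols with $\mu/3\le q(T)\le1/2$. If $q_1\ge1/2$, take all symbols but the first. Otherwise, the shortest initial segment of mass at least $1/3$ has mass below $2/3$, and we take it or its complement.

Let $\tau=4\varepsilon/\mu\le1/2$. Multiply $q$ by $1+\tau$ on $T$ and by $1-\tau q(T)/(1-q(T))$ off $T$. The resulting distribution $p^\circ$ lies in $\mathcal P$. It is an alternative, since $\mathrm{TV}(p^\circ,q)=\tau q(T)>\varepsilon$.

Delete the states that cannot be reached using symbols in $\operatorname{supp}q$. Both decisions still occur among the remaining states, because the machine separates $q$ from $p^\circ$. Now let the machine restart from its initial state with probability $\gamma$ at each step. The new chain is irreducible for all $p\in\mathcal P$, and its rejection rate is
$$\rho_\gamma(p)=\gamma\sum_{t\ge0}(1-\gamma)^t\Pr(Z_t\in R).$$
This Abel mean tends to $\rho(p)$ as $\gamma\to0$. By Lemma 4(a), the functions $\rho_\gamma$ have a common Lipschitz constant on $\mathcal P$. The convergence is therefore uniform there.

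Fix $\gamma$ so small that the new machine has error at most $6\delta/5$ on the null and on the alternatives in $\mathcal P$. We work with this machine from now on. Its log-odds satisfy
$$f(p)-f(q)\ge2(L-\ln2)\ge L/2\qquad\text{for every alternative }p\in\mathcal P.\tag{14}$$

### B. The terms $L\mu/\varepsilon$ and $k(60\varepsilon)$

At any point $p$ of the segment from $q$ to $p^\circ$, we have $|p_a^\circ-q_a|/p_a\le2\tau$ on $\operatorname{supp}q$. Lemma 4(a) gives $f(p^\circ)-f(q)\le4S\tau$. By (14),
$$S\ge\frac{L\mu}{32\varepsilon}.\tag{15}$$
This is a bound of Hellman–Cover type [4].

The next step adapts the linear-algebra argument of [7]. Let $\pi$ be the stationary law under $q$. The equations $\sum_ap_a\,\pi Q_a=\pi$ number at most $S$, and they imply $\sum_ap_a=1$. They cut a nonempty polytope out of the box $q/2\le p\le3q/2$. At a vertex $p$ of this polytope, all but at most $S$ coordinates satisfy $|p_a-q_a|=q_a/2$.

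Since $f(p)=f(q)$, this vertex is not an alternative. Thus
$$\varepsilon\ge\mathrm{TV}(p,q)\ge\frac14\sum_{a>S}q_a,$$
and so $S\ge k(4\varepsilon)\ge k(60\varepsilon)$.

### C. The term $\sqrt L\,\Phi(60\varepsilon)/\varepsilon$

Let $k=k(60\varepsilon)$ and $W=\sum_{a=2}^kq_a^{2/3}$, so that $\Phi(60\varepsilon)=W^{3/2}$. If $W<62\mu^{2/3}$, the claim follows from (15). Assume therefore that $W\ge62\mu^{2/3}$. Then $k\ge2$, $q_k>0$, and $\sum_{a\ge k}q_a>60\varepsilon$.

*Choice of the box.* For $a\ge2$ with $q_a>0$, let $\theta_a$ be the integer power of two with $\theta_a\le q_a<2\theta_a$. Symbols with the same $\theta_a$ form a *class*. Let $G$ be the union of the classes with at least eight members. Summing geometric series over the other classes gives
$$\sum_{a\ge2,\ a\notin G}q_a^{2/3}\le31\mu^{2/3}\le\frac W2,\qquad\sum_{a\ge k,\ a\notin G}q_a\le28\,\theta_k.\tag{16}$$
Following the perturbation sizes of [12], set
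$$\kappa=\frac{31\varepsilon}W,\qquad t_a=\min\big\{\tfrac12,\ \kappa\theta_a^{-1/3}\big\},\qquad E=\sum_{a\in G}\theta_at_a.$$
We claim that $E>8\varepsilon$. There are two cases.

- Suppose $\kappa\theta_k^{-1/3}\le1/2$. Then $t_a=\kappa\theta_a^{-1/3}$ for $2\le a\le k$, and (16) gives $E\ge\kappa\,2^{-2/3}W/2>8\varepsilon$.
- Otherwise, $\theta_k^{1/3}<62\varepsilon/W\le\varepsilon\mu^{-2/3}\le\varepsilon\theta_k^{-2/3}$, so $\theta_k<\varepsilon$. Also $t_a=1/2$ for all $a\ge k$ in $G$. Now (16) gives $E>\frac14(60\varepsilon-28\varepsilon)=8\varepsilon$.

*The minimizer.* Let $\lambda_a=(64S\theta_at_a/E)^2$. Consider the distributions with $|p_a-q_a|\le t_aq_a$ on $G$ and $p_a=q_a$ elsewhere. They form a compact subset of $\mathcal P$ that contains $q$. Let $p$ minimize
$$f(p)-\sum_{a\in G}\lambda_a(p_a/q_a-1)^2$$
over this set, and let $\ell$ be the budget of Lemma 4 at $p$.

Call $a\in G$ *free* if $|p_a-q_a|<t_aq_a$. Call a class $C\subseteq G$ *loose* if at least half of its members are free. Within a class, $\theta_a$, $t_a$ and $\lambda_a$ are constant, and we denote their values by $\theta_C$, $t_C$ and $\lambda_C$.

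Let $C$ be loose, and apply Lemma 4(b) to its free members, of which there are at least four. We obtain an admissible unit vector $z$ with $f''(z)\le128\,(\ell(C)/|C|)^2$. The point $p^t$ is feasible for all small $|t|$. The second-order condition at the minimizer therefore gives
$$f''(z)\ge2\lambda_C\sum_{a\in C}(p_a/q_a)^2z_a^2\ge\lambda_C/2.$$
Hence $\sqrt{\lambda_C}\le16\,\ell(C)/|C|$, that is,
$$|C|\,\theta_Ct_C\le\frac{E\,\ell(C)}{4S}.$$
Since the budget is at most $2S$, the loose classes account for at most half of $E$.

In every other class in $G$, more than half of the members satisfy $|p_a-q_a|=t_aq_a\ge\theta_at_a$. Thus $\|p-q\|_1\ge E/4>2\varepsilon$, and $p$ is an alternative.

*Conclusion.* Compare the objective at $p$ with its value at $q$. Using (14), $\theta_at_a^3\le\kappa^3$ and $E>8\varepsilon$, we obtain
$$\frac L2\le f(p)-f(q)\le\sum_{a\in G}\lambda_at_a^2=\frac{2^{12}S^2}{E^2}\sum_{a\in G}\theta_a^2t_a^4\le\frac{2^{12}S^2\kappa^3}{E}\le2^9\,31^3\,\frac{S^2\varepsilon^2}{W^3}.$$
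Therefore $S\gtrsim\sqrt L\,W^{3/2}/\varepsilon$. Together with part B, this proves the lemma. ∎
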